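\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Convex Lyapunov functions at degenerate minima]{Convex Lyapunov functions and white noise perturbation of degenerate analytic minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\bf Mathematics Subject Classification:} 93E15, 34D20, 60H10, 32B20
\end{quote}
\begin{quote}
\noindent{\bf Abstract.}
We study gradient systems near a local minimum that may be degenerate and non-isolated. We prove that finitely many real analytic (or $C^1$ subanalytic) potentials $U_k\geq 0$ vanishing at the origin always have a common local Lyapunov function $V$ that is strongly convex, has a Lipschitz gradient, and satisfies $\nabla V\cdot\nabla U_k\geq U_k$. In general $V$ cannot be of class $C^2$, and for $C^\infty$ potentials it need not exist. Consequently, if the drift is a nonnegative, possibly time-dependent combination of the fields $-\nabla U_k$, then the origin is stable in probability under bounded white noise of amplitude $\mu$ on intervals of length $o(\mu^{-2})$. If the noise coefficient is square integrable in time, the origin is stable on the half-line, and almost every trajectory that stays near it converges. Neither the time scale nor the integrability condition can be improved in this class of systems.
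\medskip

\noindent{\bf Keywords:} gradient system, Lyapunov function, random perturbation, stability in probability, Lipschitz stratification
\end{quote}}

\section{Problem statement}

Let $U_1,\dots,U_K$ be potentials with a common local minimum at the origin. We study the system
\begin{equation}\label{GS}
\frac{dx}{dt}=f(x,t),\qquad f(x,t)=-\sum_{k=1}^K a_k(x,t)\nabla U_k(x),\qquad t\geq0,\quad x\in\R^n,
\end{equation}
where the coefficients $a_k\geq 0$ are continuous and otherwise arbitrary. The ordinary gradient system corresponds to $K=1$, $a_1\equiv1$. Our only assumption on the potentials is that
\begin{equation}\label{H}
U_k \text{ is $C^1$ and subanalytic},\qquad U_k(x)\geq U_k(0)=0\qquad\text{on a ball } |x|\leq r_\ast .
\end{equation}
Real analytic functions are admissible. The Hessians may be degenerate, and the set of minima may have any dimension and arbitrary singularities.

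The perturbed system is the It\^o equation
\begin{equation}\label{GSP}
dy(t)=f(y,t)\,dt+\mu\,G(y,t)\,dw(t),\qquad y(0)=y_0.
\end{equation}
Here $w$ is an $m$-dimensional Wiener process, $G$ is a continuous $n\times m$ matrix, $\mu>0$, and $y_0$ is deterministic. The matrix $G$ may be degenerate and need not vanish at the origin. Our estimates apply to every solution, considered until it leaves the ball in \eqref{H}. Writing $|G|$ for the Euclidean norm of the matrix, we put
$$
\zeta(t)=\max_{|y|\leq r_\ast}|G(y,t)|^2,\qquad \Sigma(T)=\mu^2\int_0^T\zeta(t)\,dt,\qquad \tau_\varepsilon=\inf\{t\geq0:|y(t)|\geq\varepsilon\}.
$$
Our aim is to find how long, and under which perturbations, the minimum keeps its stability. We use the following form of stability in probability (cf.~\cite{Khas,Sul}).

\begin{Def}
Let $T=T(\mu)\in(0,\infty]$. The equilibrium $x=0$ is strongly stable in probability on $[0,T)$, uniformly for $G$ in a class $\mathcal P$, if for any $\varepsilon,\nu>0$ there are $\delta,\Delta>0$ such that ${\bf P}(\tau_\varepsilon<T)\leq\nu$ whenever $|y_0|<\delta$, $\mu<\Delta$ and $G\in\mathcal P$.
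\end{Def}

Sultanov~\cite{Sul} considered this problem for systems that have a Lyapunov function with
\begin{equation}\label{LF}
|x|^2\leq V\leq A|x|^2,\qquad |\nabla V|^2\leq B|x|^2,\qquad \|\nabla^2V\|\leq C,\qquad \frac{dV}{dt}\leq-\gamma V .
\end{equation}
For $\gamma>0$ and bounded $G$ he proved stability on intervals whose length is any power of $1/\mu$. For $\gamma=0$ he obtained the intervals $o(\mu^{-2})$, following Khapaev~\cite{Khap}, and the half-line when $\zeta$ is integrable. At a non-isolated equilibrium only $\gamma=0$ is possible. The converse theorems for asymptotic stability then give no Lyapunov function, and the potential itself is not positive definite. Stability alone does not imply \eqref{LF}; see Example~4 in Section~\ref{SecEx}.

Let us recall what is known about such minima. Absil and Kurdyka~\cite{AK} deduced from the \L ojasiewicz inequality that a local minimum of one analytic potential is stable for the unperturbed gradient system. When the minima form a smooth, normally nondegenerate manifold, the random motion on the scale $\mu^{-2}$ is described by Katzenberger's theorem~\cite{Kat}. Larsson~\cite{Lar} studied singular analytic zero sets for the Langevin equation, by methods that use the symmetry of that diffusion. For general noise, Dereich and Kassing~\cite{DK} proved that bounded trajectories of gradient-like systems with a \L ojasiewicz potential converge if $|G|=O(t^{-\beta})$ with $\beta>1$, and that $\beta=1$ does not suffice in their class. Square integrability requires only $\beta>1/2$. In discrete time, the convergence theorems of~\cite{Tad,DK2} also ask for more than square summable steps. Lai and Song~\cite{LS} used Lipschitz stratifications to prove convergence of subgradient sequences with steps of order $1/j$; see also~\cite{CS}. These convergence theorems allow arbitrary critical points, whereas we work near minima.

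In this paper we show that \eqref{H} alone provides a function satisfying \eqref{LF} with $\gamma=0$, the second derivatives being understood almost everywhere. This function is strongly convex, is independent of the coefficients $a_k$, and obeys
\begin{equation}\label{Euler}
U_k\leq\nabla V\cdot\nabla U_k\leq CU_k,\qquad k=1,\dots,K,
\end{equation}
near the origin (Theorem~\ref{ThL}). It therefore plays the role that the squared distance to a minimizer plays for convex potentials. We deduce stability for $T=o(\mu^{-2})$ under bounded noise, and stability and convergence on the half-line under square integrable noise. For potentials with Lipschitz gradients we obtain the same conclusions for stochastic gradient iterations with square summable noise. To our knowledge the existence of such a function is new already for $K=1$.

For a weighted homogeneous potential, \eqref{Euler} follows from Euler's identity, with $V$ a diagonal quadratic form whose coefficients are proportional to the weights. A general potential has no weights. We replace them by numbers that depend on the point and vary slowly with the logarithms of its distances to the strata of a suitable stratification. This construction concerns sets rather than functions, and we begin with it.

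\section{Convex functions adapted to a subanalytic set}

We use without comment the basic properties of bounded subanalytic sets and maps~\cite{BM,DM}: finiteness of the number of components, generic smoothness, and closure under first-order constructions. The class $C^{1,1}$ consists of functions with a Lipschitz gradient. Inequalities for their Hessians hold almost everywhere.

A \emph{stratification} of a compact subanalytic set $X\subset\R^n$ is a chain of closed subanalytic sets $\emptyset=S^{-1}\subset S^0\subset\dots\subset S^{\dim X}=X$ such that $S^j\setminus S^{j-1}$ is empty or is a $j$-dimensional $C^2$ submanifold. The connected components of these manifolds are the \emph{strata}. The stratification is \emph{compatible} with a subset if that subset is a union of strata. For $p\in X$ let $T_p$ be the tangent space of the stratum through $p$, let $P_p$ be the orthogonal projection onto $T_p$, and put $Q_p=I-P_p$. A vector field $v$ is \emph{stratified} on a subset of $X$ if $v(p)\in T_p$ on that subset.

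We need four known results.

\smallskip
(A) \emph{Lipschitz stratification} (Mostowski~\cite{Mos}, Parusi\'nski~\cite{Par94}; see also \cite[Theorem~2.6]{NV}, and \cite[Proposition~1.5]{Par88} for the formulation by vector fields). Let finitely many subanalytic subsets of a compact subanalytic set $X$ be given, one of them a point. There are a compatible stratification and a constant $C$ with the following \emph{extension property}. If $W$ is closed and $S^{j-1}\subset W\subset S^j$, $j\geq1$, then every stratified field on $W$ with Lipschitz constant $L$ extends to a stratified field on $X$ with Lipschitz constant $CL$. (No bound on the field itself is needed, because it vanishes on $S^0\neq\emptyset$.)

\smallskip
(B) \emph{Quasiconvex decomposition} (Kurdyka~\cite{Kur}). A bounded subanalytic set is a finite union of subanalytic sets in each of which any two points $p,p'$ are joined by an arc of length at most $M|p-p'|$, for some constant $M\geq1$.

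\smallskip
(C) \emph{Uniformization and normal crossings} (Hironaka; see \cite[Theorem~0.1, Corollary~4.9]{BM}). Let $Y$ be a compact subanalytic set of dimension $d$, and let $g_1,\dots,g_l$ be polynomials. There are finitely many analytic maps $\varphi$ from neighbourhoods of $[-1,1]^d$ into $Y$ such that every $g_k\circ\varphi$ is a monomial times a nowhere vanishing analytic function, and the sets $\varphi((-1,1)^d)$ cover $Y\cap\{g_1\cdots g_l\neq0\}$.

\smallskip
(D) \emph{Whitney extension} \cite[Ch.~VI, \S2]{St}. Let $W\subset\R^n$ be compact, and let $e:W\to\R^n$ satisfy
$$
|e(p)|\leq L,\qquad |e(p)-e(p')|\leq L|p-p'|,\qquad |e(p)\cdot(p'-p)|\leq L|p-p'|^2
$$
for $p,p'\in W$. Then there is $\psi\in C^{1,1}(\R^n)$ with $\psi=0$ and $\nabla\psi=e$ on $W$, and $\Lip\nabla\psi\leq C(n)L$.

\smallskip
The next lemma will produce the variable weights. We write $t^+=\max\{t,0\}$.

\begin{Lem}\label{LemR}
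Let $\Lambda$ be a finite set of linear forms in $u=(u_0,\dots,u_N)$. There are a bounded Lipschitz map $R=(R_0,\dots,R_N):\R^{N+1}\to\R^{N+1}$ and a constant $L$ such that $R_k$ depends only on $u_0,\dots,u_k$, $R_0=\min\{1,u_0^+\}$, and
\begin{equation}\label{Rineq}
\lambda(R(u))\leq L\,\lambda(u)^+\qquad\text{for all }\lambda\in\Lambda,\quad u\in\R^{N+1}.
\end{equation}
\end{Lem}

\begin{proof}
It suffices that $R$ map each half-space $\{\lambda\leq0\}$ into itself. Indeed, comparing $u$ with its projection onto this half-space then gives \eqref{Rineq} with $L=\Lip R$. For $N=0$ the stated function $R_0$ has this property.

Let $N\geq1$ and write $u=(u',t)$. Each half-space that involves $t$ has the form $\{t\leq a(u')\}$ or $\{t\geq a(u')\}$, where $a$ belongs to a finite set $\mathcal W$ of linear forms. We may assume that $\mathcal W$ is nonempty. Apply the induction hypothesis to the forms in $\Lambda$ that do not involve $t$ and to all differences $a-b$ with $a,b\in\mathcal W$. This gives $R'=R'(u')$ and $L'$. Define $R=(R',R_N)$, where
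$$
R_N(u',t)=\max\Big\{\min_{a\in\mathcal W}a(R'),\ \max_{a\in\mathcal W}\big[a(R')-L'(a(u')-t)^+\big]\Big\}.
$$
This function is bounded and Lipschitz. If $t\geq b(u')$ with $b\in\mathcal W$, then $R_N\geq b(R')$. If $t\leq b(u')$, then for every $a\in\mathcal W$
$$
a(R')-b(R')\leq L'(a(u')-b(u'))^+\leq L'(a(u')-t)^+,
$$
so $R_N\leq b(R')$. Thus all the half-spaces are preserved.
\end{proof}

\begin{Th}\label{ThG}
Let $X\subset\R^n$ be a compact subanalytic set with $0\in X$ and $\dim X<n$, and let finitely many subanalytic subsets of $X$ be given. There are a compatible stratification of $X$ and a constant $C$ with the following property. For every $0<\varkappa<1$ there are $r>0$ and $V\in C^{1,1}(\R^n)$ such that $V(0)=0$, the field $\nabla V$ is stratified on $X$, and
\begin{equation}\label{Gest}
|\nabla V(x)-x|\leq\varkappa|x|,\qquad (1-\varkappa)I\leq\nabla^2V(x)\leq CI\qquad\text{for }|x|<r.
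\end{equation}
\end{Th}

\begin{proof}
The construction depends on a parameter $0<\theta<1$, which is chosen last. The constants $C$ and those implied by $O(\cdot)$ are independent of $\theta$ and of the points involved. We first build a function $\Phi$ that is strongly convex near the origin. We then make its gradient stratified by a correction whose Hessian is $O(\theta)$.

\smallskip
\emph{Step 1. The stratification.}
Take a stratification given by (A), compatible with the given subsets and with $\{0\}$. We refine it for $j=\dim X,\dots,1$ in turn. At stage $j$, decompose the current set $S^j$ by (B). Apply (A) to $S^j$, asking for compatibility with these pieces and with the current strata contained in $S^j$. Keep the strata of dimension greater than $j$.

The extension property survives this operation. A field is first extended to $S^j$, if necessary, by means of the new stratification of $S^j$. It is then stratified for the old stratification too, and the latter extends it to $X$. The later stages change neither $S^j$ nor $S^{j-1}$. So in the final stratification any two points $p,p'$ of a $j$-dimensional stratum are joined in $S^j$ by an arc of length at most $M|p-p'|$.

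List the strata as $A_0=\{0\},A_1,\dots,A_N$ in order of nondecreasing dimension, and put
$$
W_i=A_0\cup\dots\cup A_i,\qquad D_i(x)=\dist(x,W_i).
$$
The sets $W_i$ are compact, and $|x|=D_0\geq D_1\geq\dots\geq D_N$. Let $\pi_i(x)$ be the lexicographically least point of $W_i$ nearest to $x$. The map $\pi_i$ is subanalytic, and $x-\pi_i(x)$ is orthogonal to $T_{\pi_i(x)}$.

Let $p\in A_i$, $i\geq1$, and $j=\dim A_i$. Note that $S^{j-1}\subset W_{i-1}$. Given $\eta\in T_p$, extend the field equal to $\eta$ at $p$ and to zero on $S^{j-1}$. We obtain a stratified field $v$ on $X$ with
\begin{equation}\label{ext}
v(p)=\eta,\qquad \Lip v\leq C|\eta|/D_{i-1}(p).
\end{equation}
Since $Q_y\eta=Q_y(v(p)-v(y))$, it follows that
\begin{equation}\label{angle}
\|Q_yP_p\|\leq C|y-p|/D_{i-1}(p)\qquad\text{for all }y\in X.
\end{equation}
If $p'\in A_i$ and $M|p-p'|<D_{i-1}(p)$, then the arc joining $p$ to $p'$ misses $S^{j-1}$ and hence lies in $A_i$. We call it a \emph{short arc}. For all $p,p'\in A_i$ we have
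\begin{equation}\label{flat}
\|Q_p-Q_{p'}\|\leq \frac{C|p-p'|}{D_{i-1}(p)},\qquad |Q_p(p'-p)|\leq\frac{C|p-p'|^2}{D_{i-1}(p)}.
\end{equation}
The first bound follows from \eqref{angle}, because $\dim T_p=\dim T_{p'}$. The second is trivial if $M|p-p'|\geq D_{i-1}(p)$. Otherwise it follows from the first and the identity $Q_p(p'-p)=\int(Q_p-Q_{\gamma(s)})\dot\gamma(s)\,ds$ along a short arc $\gamma$.

\smallskip
\emph{Step 2. The weights.}
Fix $i\geq1$ and let $d=\dim A_i$. On $A_i$ consider the bounded subanalytic map
$$
\Gamma(p)=\big(p,\,Q_p,\,(D_k(p),\omega_k(p))_{0\leq k<i}\big),\qquad \omega_k(p)=\frac{p-\pi_k(p)}{D_k(p)}.
$$
There is a relatively open dense subanalytic set $A_i'\subset A_i$ on which $\Gamma$ is $C^1$ and each $\pi_k$, $k<i$, locally takes its values in a single stratum. Apply (C) to the closure $Y$ of $\Gamma(A_i')$ and to the coordinates $D_0,\dots,D_{i-1}$. In each of the resulting charts $\varphi$,
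\begin{equation}\label{mon}
D_k=h_k(s)\prod_{j=1}^d s_j^{\,b_{jk}},\qquad s\in[-1,1]^d,\quad 0\leq k<i,
\end{equation}
where $h_k$ is analytic and does not vanish. Put $b_j=(b_{j0},\dots,b_{j,i-1})\in\R^i$. The sign conditions $\pm\lambda(b_j)\geq0$, $j=1,\dots,d$, divide the space of linear forms $\lambda$ on $\R^i$ into finitely many polyhedral cones. Choose a finite set of generators for each cone, and regard them as forms in $u_0,\dots,u_{i-1}$.

Let $\Lambda$ consist of these generators, for all $i$ and all charts, and of the forms $\pm(u_k-u_{k-1})$, $1\leq k\leq N$. Take $R$ and $L$ from Lemma~\ref{LemR}. For $x\notin W_k$ define
$$
q_k(x)=R_k\Big(\theta\log\frac1{D_0(x)},\dots,\theta\log\frac1{D_k(x)}\Big),\qquad c_0=q_0,\qquad c_k=q_k-q_{k-1}\quad(k\geq1).
$$
These functions are bounded, and $q_0(x)=1$ for $0<|x|<e^{-1/\theta}$. Since $R$ is Lipschitz,
\begin{equation}\label{slow}
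|q_k(x)-q_k(x')|\leq C\theta\max_{l\leq k}\Big|\log\frac{D_l(x)}{D_l(x')}\Big|.
\end{equation}
By \eqref{Rineq}, $0\leq c_k\leq L\theta\log(D_{k-1}/D_k)$ for $k\geq1$. Hence
\begin{equation}\label{ck}
c_k\geq0,\qquad c_kD_k\leq L\theta D_{k-1}\qquad(k\geq1).
\end{equation}

We claim that for every $p$ in a dense subset of $A_i'$ there is a vector $\xi\in T_p$ such that
\begin{equation}\label{xi}
\partial_\xi Q=O(\theta),\qquad \xi-\partial_\xi\pi_k=q_k(p)\big(p-\pi_k(p)\big)+O(\theta D_k(p)),\quad 0\leq k<i.
\end{equation}
Here $\partial_\xi$ is the derivative at $p$, in the direction $\xi$, of a map restricted to $A_i$.

Take $p\in A_i'$ such that $\Gamma(p)=\varphi(s)$ in some chart, with $0<|s_j|<1$ for all $j$. The remaining points of $A_i'$ form a set of zero $d$-dimensional measure. Put $\sigma_j=\log(1/|s_j|)$ and $u=\theta\sum_j\sigma_jb_j$, and let $\bar q=(R_0(u),\dots,R_{i-1}(u))$. By \eqref{mon}, $u_k=\theta\log(1/D_k(p))+O(\theta)$. Therefore $\bar q_k=q_k(p)+O(\theta)$.

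The compact convex set $\{\sum_j\beta_jb_j:0\leq\beta_j\leq L\theta\sigma_j\}$ has the support function
$$
\mathcal H(\lambda)=L\theta\sum_j\sigma_j\lambda(b_j)^+,
$$
which is linear on each of our cones. For each generator $\lambda$, \eqref{Rineq} gives $\lambda(\bar q)\leq L\lambda(u)^+\leq\mathcal H(\lambda)$. Hence $\lambda(\bar q)\leq\mathcal H(\lambda)$ for all forms $\lambda$, and so
$$
\bar q=\sum_j\beta_jb_j\qquad\text{with}\quad 0\leq\beta_j\leq L\theta\sigma_j .
$$
The vector $\dot s=(\beta_1s_1,\dots,\beta_ds_d)$ is $O(\theta)$, because $|s_j|\sigma_j\leq1$.

Near $\Gamma(p)$ the set $Y$ coincides with $\Gamma(A_i')$, since $A_i'$ is locally closed and $\Gamma$ is continuous on it. Thus $\varphi=\Gamma\circ\varphi_0$ near $s$, where $\varphi_0$ is the first component of $\varphi$. Put $\xi=d\varphi_0(s)\dot s\in T_p$. Then $\partial_\xi\Gamma=d\varphi(s)\dot s=O(\theta)$. In particular, $\partial_\xi Q$ and $\partial_\xi\omega_k$ are $O(\theta)$. By \eqref{mon},
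$$
\partial_\xi\log D_k=\sum_j\beta_jb_{jk}+O(\theta)=q_k(p)+O(\theta).
$$
Differentiating $p-\pi_k(p)=D_k(p)\omega_k(p)$ gives \eqref{xi}. The argument includes the case $d=0$, in which the sums are empty and $\xi=0$.

\smallskip
\emph{Step 3. The function $\Phi$.}
Fix $0\leq i\leq N$. To each $x\notin W_i$ attach the quadratic polynomial
$$
H_x(z)=\tfrac12\,c_i(x)\,|Q_p(z-p)|^2,\qquad p=\pi_i(x).
$$
Let $D=D_i(x)$, $|x'-x|\leq D/2$ and $p'=\pi_i(x')$. Then $|p-p'|\leq3D$, and $c_i(x')=c_i(x)+O(\theta)$ by \eqref{slow}. If $i\geq1$ and $|z-x|\leq D$, then
$$
|Q_p(z-p)-Q_{p'}(z-p')|\leq CD^2/D_{i-1}(x).
$$
This is trivial for $D>D_{i-1}(x)/5$. In the other case $p,p'\in A_i$, and it follows from \eqref{flat}. If $i=0$, then $p=p'=0$. Using \eqref{ck}, we find in all cases that $|H_x-H_{x'}|\leq C\theta D^2$ on the ball $|z-x|\leq D$. Since these are quadratic polynomials,
$$
|\partial^\beta(H_x-H_{x'})(x)|\leq C\theta D^{2-|\beta|},\qquad |\beta|\leq2.
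$$

Take a Whitney partition of unity $\{\chi_\alpha\}$ on $\R^n\setminus W_i$. Its supports have bounded overlap, $|\partial^\beta\chi_\alpha|\leq CD_i^{-|\beta|}$ for $|\beta|\leq 2$, and there are points $x_\alpha$ with $|x-x_\alpha|\leq D_i(x)/2$ on the support of $\chi_\alpha$. Put $F_i=\sum_\alpha\chi_\alpha H_{x_\alpha}$. Writing $F_i-H_x=\sum_\alpha\chi_\alpha(H_{x_\alpha}-H_x)$, we obtain at each $x\notin W_i$
\begin{equation}\label{F}
F_i=O(D_i^2),\qquad \nabla F_i=c_i\,(x-\pi_i(x))+O(\theta D_i),\qquad \nabla^2F_i=c_i\,Q_{\pi_i(x)}+O(\theta).
\end{equation}
Extend $F_i$ by zero to $W_i$. Then $F_i\in C^{1,1}(\R^n)$ and $\nabla F_i=0$ on $W_i$. By \eqref{ck},
\begin{equation}\label{Fsmall}
|\nabla F_i|\leq C\theta D_{i-1}\qquad(i\geq1).
\end{equation}
Define $\Phi_k=F_0+\dots+F_k$ and $\Phi=\Phi_N$. The function $\Phi_k$ is smooth outside $W_k$.

We need two properties of these functions. The first is
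\begin{equation}\label{Hess}
\nabla^2\Phi_k(z)\,Q_y=q_k(z)\,Q_y+O(\theta)\qquad\text{if } z\notin W_k,\quad y\in X,\quad |z-y|\leq D_k(z).
\end{equation}
By \eqref{F} and the identity $q_k=c_0+\dots+c_k$, it is enough to show that $c_l(z)\|P_pQ_y\|\leq C\theta$ for $l\leq k$ and $p=\pi_l(z)$. For $l=0$ we have $P_p=0$. For $l\geq1$ we have
$$
\|P_pQ_y\|\leq CD_l(z)/D_{l-1}(z).
$$
This is trivial if $D_l(z)>D_{l-1}(z)/2$. Otherwise $p\in A_l$, $D_{l-1}(p)\geq D_{l-1}(z)/2$ and $|y-p|\leq2D_l(z)$, so \eqref{angle} applies. Now \eqref{ck} gives \eqref{Hess}.

The second property is
\begin{equation}\label{incr}
\nabla\Phi(x)-\nabla\Phi(\pi_k(x))=q_k(x)\big(x-\pi_k(x)\big)+O(\theta D_k(x)),\qquad x\notin W_k.
\end{equation}
To prove it, let $y=\pi_k(x)$ and $z_t=y+t(x-y)$, $0<t\leq1$. Then $D_k(z_t)=|z_t-y|=tD_k(x)$. For $l\leq k$ we have $D_l(z_t)\geq tD_k(x)$ and $|D_l(z_t)-D_l(x)|\leq(1-t)D_k(x)$. These inequalities imply $tD_l(x)\leq D_l(z_t)\leq2D_l(x)$. Thus $|q_k(z_t)-q_k(x)|\leq C\theta\log(2/t)$ by \eqref{slow}. Since $Q_y(x-y)=x-y$, \eqref{Hess} yields
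$$
\nabla\Phi_k(x)-\nabla\Phi_k(y)=\int_0^1\nabla^2\Phi_k(z_t)(x-y)\,dt=q_k(x)(x-y)+O(\theta D_k(x)).
$$
For $l>k$ we have $\nabla F_l(y)=0$, and $\nabla F_l(x)=O(\theta D_k(x))$ by \eqref{Fsmall}. This proves \eqref{incr}.

\smallskip
\emph{Step 4. The correction.}
We show by induction on $i$ that there is $\Psi_i\in C^{1,1}(\R^n)$ such that
$$
\Psi_i(0)=0,\qquad\nabla\Psi_i(0)=0,\qquad \Lip\nabla\Psi_i\leq C\theta,
$$
and $\nabla(\Phi+\Psi_i)$ is stratified on $W_i$. We start with $\Psi_0=0$. Suppose that $\Psi_{i-1}$ is known, and put $V=\Phi+\Psi_{i-1}$. The error to be removed is
$$
e(p)=Q_p\nabla V(p),\qquad p\in W_i.
$$
It vanishes on $W_{i-1}$.

Fix a point $p\in A_i'$ at which \eqref{xi} holds. For $k<i$ write $y_k=\pi_k(p)$ and $d_k=D_k(p)$, and set
$$
g=\nabla V(p)-\xi,\qquad g_k=\nabla V(y_k)-\partial_\xi\pi_k .
$$
We have $g_k\in T_{y_k}$ by the induction hypothesis and the choice of $A_i'$. Relation \eqref{incr} remains true with $V$ in place of $\Phi$, because $\Lip\nabla\Psi_{i-1}\leq C\theta$. When we subtract \eqref{xi} from it, the main terms cancel:
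\begin{equation}\label{cancel}
|g-g_k|\leq C\theta d_k,\qquad 0\leq k<i.
\end{equation}

We next construct stratified fields $v_0,\dots,v_{i-1}$ on $X$ with
\begin{equation}\label{vk}
\Lip v_k\leq C\theta,\qquad |g-v_k(p)|\leq C\theta d_k.
\end{equation}
Since $g_0=0$, we may take $v_0=0$. If $d_k>d_{k-1}/2$, take $v_k=v_{k-1}$. Otherwise $y_k\in A_k$ and $D_{k-1}(y_k)\geq d_{k-1}/2$. The vector $g_k-v_{k-1}(y_k)$ belongs to $T_{y_k}$, and its length is $O(\theta d_{k-1})$ by \eqref{cancel} and the bounds for $v_{k-1}$. Extend it by \eqref{ext} and add the extension to $v_{k-1}$. The resulting field $v_k$ satisfies $\Lip v_k\leq C\theta$ and $v_k(y_k)=g_k$. So \eqref{vk} follows from \eqref{cancel}.

With $v=v_{i-1}$ we have obtained the decomposition
\begin{equation}\label{dec}
\nabla V(p)=\xi+v(p)+O(\theta D_{i-1}(p)).
\end{equation}
It implies that
\begin{equation}\label{err}
|e(p)|\leq C\theta D_{i-1}(p),\qquad |(\partial_\eta Q)\nabla V(p)|\leq C\theta\quad\text{for all unit vectors }\eta\in T_p.
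\end{equation}
The first bound holds because $\xi$ and $v(p)$ lie in $T_p$. For the second, apply $\partial_\eta Q$ to the three terms of \eqref{dec}.
\begin{itemize}
\item The second fundamental form of $A_i$ is symmetric, so $(\partial_\eta Q)\xi=(\partial_\xi Q)\eta$. This is $O(\theta)$ by \eqref{xi}.
\item For $p'\in A_i$ we have $(Q_{p'}-Q_p)v(p)=Q_{p'}(v(p)-v(p'))$. Hence $|(\partial_\eta Q)v(p)|\leq\Lip v\leq C\theta$.
\item The remainder contributes $O(\theta)$, since $\|\partial_\eta Q\|\leq C/D_{i-1}(p)$ by \eqref{flat}.
\end{itemize}
The manifold $A_i$ is of class $C^2$, so \eqref{err} extends by continuity to all $p\in A_i$.

For $p,p'\in A_i$ write
$$
e(p')-e(p)=(Q_{p'}-Q_p)\nabla V(p)+Q_{p'}\big(\nabla V(p')-\nabla V(p)\big).
$$
On $A_i$ we have $\nabla V=\nabla\Phi_{i-1}+\nabla\Psi_{i-1}$. Transposing \eqref{Hess} with $z=y=p$ gives $Q_p\nabla^2\Phi_{i-1}(p)P_p=O(\theta)$. Together with \eqref{err}, this shows that
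\begin{equation}\label{ploc}
\limsup_{A_i\ni p'\to p}\frac{|e(p')-e(p)|}{|p'-p|}\leq C\theta .
\end{equation}

We can now check that $e$ satisfies the hypotheses of (D) on $W_i$ with constant $C\theta$. Let $p,p'\in W_i$. If $M|p-p'|\geq D_{i-1}(p)$, the first bound in \eqref{err} gives $|e(p)|+|e(p')|\leq C\theta|p-p'|$, which is sufficient. Otherwise $p$ and $p'$ are joined by a short arc in $A_i$. Then \eqref{ploc} gives $|e(p)-e(p')|\leq C\theta|p-p'|$, while \eqref{flat} and \eqref{err} give
$$
|e(p)\cdot(p'-p)|\leq|e(p)|\,|Q_p(p'-p)|\leq C\theta|p-p'|^2 .
$$
Also $|e|\leq C\theta$, since $X$ is bounded. Let $\psi$ be the function provided by (D), and put $\Psi_i=\Psi_{i-1}-\psi$. For $p\in W_i$ we have $\nabla(\Phi+\Psi_i)(p)=P_p\nabla V(p)\in T_p$. The induction is complete.

Finally, let $V=\Phi+\Psi_N$ and $r=e^{-1/\theta}$. The field $\nabla V$ is stratified on $X$, and $X$ has measure zero. For $|x|<r$, \eqref{F} and \eqref{Fsmall} give
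$$
\nabla V(x)=x+O(\theta|x|),\qquad \nabla^2V(x)=I+\sum_{i=1}^Nc_i(x)Q_{\pi_i(x)}+O(\theta)\quad\text{almost everywhere}.
$$
The coefficients $c_i$ are nonnegative and bounded. Choosing $\theta$ small enough, we obtain \eqref{Gest}.
\end{proof}

\begin{Rem}
Near the origin the flow of $-\nabla V$ preserves the strata and contracts all distances at a rate of at least $1-\varkappa$. The closest earlier results known to us are those of Valette~\cite{Val}, who constructed Lipschitz retractions of a subanalytic germ to its base point, and of Drusvyatskiy and Larsson~\cite{DL}, who constructed $C^1$ approximations with gradients tangent to the strata. For our purposes it is essential to have a gradient field together with both Hessian bounds.
\end{Rem}

\section{Construction of the Lyapunov function}

\begin{Th}\label{ThL}
Suppose that $U_1,\dots,U_K$ satisfy \eqref{H}. Then there are $0<r_0<r_\ast$, $C>0$ and $V\in C^{1,1}(\R^n)$ such that $V\geq r_0^2$ for $|x|\geq r_0$, and for $|x|\leq r_0$
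\begin{gather}
|x|^2\leq V(x)\leq2|x|^2,\qquad 2I\leq\nabla^2V(x)\leq CI,\label{V1}\\
U_k(x)\leq\nabla V(x)\cdot\nabla U_k(x)\leq CU_k(x),\qquad k=1,\dots,K.\label{V2}
\end{gather}
\end{Th}

\begin{proof}
In the space of points $(x,u)\in\R^n\times\R$, let $X$ be the union of the graphs of $0,U_1,\dots,U_K$ over the ball $|x|\leq r_\ast$. Apply Theorem~\ref{ThG} with $\varkappa=1/4$, asking for compatibility with each graph, and denote the resulting function by $\mathcal V(x,u)$. The stratum through a point of a graph lies in that graph. Hence $\nabla\mathcal V$ is tangent to every graph over the open ball. For $U=U_k$ this means that
$$
\partial_u\mathcal V(x,0)=0,\qquad \partial_u\mathcal V(x,U(x))=\nabla_x\mathcal V(x,U(x))\cdot\nabla U(x).
$$
By \eqref{Gest}, near the origin the function $\mathcal V-\frac38(|x|^2+u^2)$ is convex and $\nabla\mathcal V$ has Lipschitz constant $C$. Applying these facts on the segment from $(x,0)$ to $(x,U(x))$, we find for small $x$
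$$
\tfrac34U\leq\partial_u\mathcal V(x,U)\leq CU,\qquad |\nabla_x\mathcal V(x,U)-\nabla_x\mathcal V(x,0)|\leq CU.
$$
Moreover, $\nabla U(x)\to0$ as $x\to0$. Therefore, on a sufficiently small ball $|x|\leq3r_0$,
$$
\tfrac12U\leq\nabla_x\mathcal V(x,0)\cdot\nabla U\leq2CU .
$$
The first estimate in \eqref{Gest} gives $\frac38|x|^2\leq\mathcal V(x,0)\leq\frac58|x|^2$. Thus $3\mathcal V(x,0)$ satisfies \eqref{V1} and \eqref{V2} on this ball, with a new constant $C$.

It remains to define the function on the whole space. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\leq2r_0^2$ and $\chi$ constant for $s\geq4r_0^2$. Put $V(x)=\chi(3\mathcal V(x,0))$ for $|x|\leq3r_0$, and extend $V$ by that constant.
\end{proof}

\begin{Rem}
Along the solutions of \eqref{GS} we have $dV/dt\leq-\sum_ka_kU_k\leq0$. Hence $|x(t)|\leq\sqrt2\,|x(0)|$ for all $t\geq0$ whenever $|x(0)|\leq r_0/2$, however the system switches between the potentials. Also, \eqref{V2} contains the Bochnak--\L ojasiewicz inequality~\cite{BL} at a minimum, $U\leq C|x|\,|\nabla U|$. That inequality provides a vector $v=O(|x|)$ with $v\cdot\nabla U\geq U$ separately at each point. By Theorem~\ref{ThL}, these vectors can be chosen to form the Lipschitz gradient of a convex function.
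\end{Rem}

\begin{Rem}
The constants $r_0$ and $C$ depend on the potentials and on the chosen minimum. We do not claim that they are uniform over the set of minima.
\end{Rem}

\section{Stability on the diffusive time interval}

From now on $r_0$ and $V$ are those of Theorem~\ref{ThL}. Let $\mathcal A_h$ be the class of matrices $G$ with $\zeta(t)\leq h$ for all $t\geq0$. Once $V$ is available, the classical martingale argument applies (cf.~\cite{Khas,Khap,Sul}).

\begin{Th}\label{ThT}
Suppose that \eqref{H} holds. There are constants $C,c>0$, depending only on the potentials, such that for all $0<\varepsilon\leq r_0$, $|y_0|<\varepsilon$ and $0<T\leq\infty$ every solution of \eqref{GSP} satisfies
\begin{equation}\label{main}
\varepsilon^2\,{\bf P}(\tau_\varepsilon<T)+{\bf E}\int_0^{T\wedge\tau_\varepsilon}\sum_{k=1}^Ka_k(y,t)U_k(y)\,dt\leq2|y_0|^2+C\Sigma(T).
\end{equation}
If $|y_0|\leq\varepsilon/2$, then also
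\begin{equation}\label{gauss}
{\bf P}(\tau_\varepsilon<T)\leq2\exp\big(-c\,\varepsilon^2/\Sigma(T)\big).
\end{equation}
In particular, for every $h>0$ and every $T(\mu)=o(\mu^{-2})$, the equilibrium of \eqref{GS} is strongly stable in probability on $[0,T)$ uniformly for $G\in\mathcal A_h$.
\end{Th}

\begin{proof}
Write $\tau=\tau_\varepsilon$, and let $\phi\in C^{1,1}(\R^n)$. The mollifications of $\phi$ have uniformly bounded Hessians, and they converge to $\phi$ locally uniformly together with their gradients. Passing to the limit in It\^o's formula, we get
\begin{equation}\label{Ito}
\phi(y(t\wedge\tau))=\phi(y_0)+\int_0^{t\wedge\tau}\nabla\phi\cdot f\,ds+M_\phi(t)+\rho_\phi(t).
\end{equation}
Here $M_\phi(t)=\mu\int_0^{t\wedge\tau}\nabla\phi\cdot G\,dw$, $\rho_\phi(0)=0$, and
$$
|\rho_\phi(t)-\rho_\phi(s)|\leq C_\phi\big(\Sigma(t)-\Sigma(s)\big),\qquad s\leq t.
$$
For $\phi=V$, \eqref{V1} and \eqref{V2} give
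\begin{equation}\label{path}
V(y(t\wedge\tau))+\int_0^{t\wedge\tau}\sum_ka_kU_k\,ds\leq2|y_0|^2+C\Sigma(t)+M_V(t).
\end{equation}
Since $|\nabla V(x)|\leq C|x|$, the martingale $M_V$ has $\langle M_V\rangle_t\leq C\varepsilon^2\Sigma(t)$. Moreover, $V\geq0$, and $V(y(\tau))\geq\varepsilon^2$ when $\tau<\infty$. Taking expectations and letting $t\uparrow T$ proves \eqref{main}.

Now let $|y_0|\leq\varepsilon/2$ and $C\Sigma(T)\leq\varepsilon^2/4$. On the event $\{\tau<T\}$, \eqref{path} gives $M_V(\tau)\geq\varepsilon^2/4$. By the exponential martingale inequality, this has probability at most $\exp(-\varepsilon^2/(32C\Sigma(T)))$. If $C\Sigma(T)>\varepsilon^2/4$, the right-hand side of \eqref{gauss} exceeds one, provided $c$ is small enough. This proves \eqref{gauss}. The last assertion follows from \eqref{main}, since $\Sigma(T)\leq\mu^2hT$ for $G\in\mathcal A_h$.
\end{proof}

\section{Stability and convergence under damped perturbations}

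Let $\mathcal J_h$ be the class of matrices $G$ with $\int_0^\infty\zeta(t)\,dt\leq h$. No monotonicity or rate of decay of $\zeta$ is required.

\begin{Th}\label{ThD}
Suppose that \eqref{H} holds, and let $h>0$. Then the equilibrium of \eqref{GS} is strongly stable in probability on $[0,\infty)$ uniformly for $G\in\mathcal J_h$. Moreover, if $G\in\mathcal J_h$ and $\varepsilon\leq r_0$, then almost surely on the event $\{\tau_\varepsilon=\infty\}$ the limit $y_\infty=\lim_{t\to\infty}y(t)$ exists, and $U_k(y_\infty)=0$ for every $k$ such that $\int_0^\infty a_k(y(t),t)\,dt=\infty$.
\end{Th}

\begin{proof}
Stability follows from \eqref{main} with $T=\infty$. The same estimate shows that
\begin{equation}\label{fin}
\int_0^\infty\sum_ka_k(y,t)U_k(y)\,dt<\infty\qquad\text{almost surely on }\{\tau_\varepsilon=\infty\}.
\end{equation}

Let $\mathcal B$ be the closed ball $|x|\leq r_0$. Call a function $\phi\in C^{1,1}(\R^n)$ \emph{admissible} if $|\nabla\phi\cdot\nabla U_k|\leq C_\phi U_k$ on $\mathcal B$ for all $k$. We show that some countable family of admissible functions separates the points of $\mathcal B$.

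Fix $p\in\mathcal B$ and an integer $l\geq1$. Apply Theorem~\ref{ThL} at the point $p$ to those potentials that vanish at $p$, and denote the resulting function by $V_p$. If there are no such potentials, take $V_p=|x-p|^2$. Put $\phi=\chi(V_p)$, where $\chi\geq0$ is smooth and $\chi(0)=1$. If the support of $\chi$ is small enough, then $\phi$ is supported in the ball $|x-p|\leq1/l$, and the remaining potentials are bounded away from zero on its support. By \eqref{V2}, $\phi$ is then admissible. For each $l$, finitely many of the sets $\{\phi>0\}$ cover $\mathcal B$. The corresponding functions, for all $l$, form the required family.

Let $\phi$ belong to this family. On $\{\tau_\varepsilon=\infty\}$ the integral in \eqref{Ito} converges absolutely as $t\to\infty$, by \eqref{fin}. The terms $M_\phi$ and $\rho_\phi$ converge almost surely because $\Sigma(\infty)<\infty$. Thus, almost surely on this event, $\phi(y(t))$ converges for every $\phi$ in the family. Each such $\phi$ then takes the same value at all limit points of $y(t)$, so there is only one limit point. If $U_k(y_\infty)>0$, then \eqref{fin} implies $\int_0^\infty a_k\,dt<\infty$.
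\end{proof}

The same method works in discrete time. Let $(\mathcal F_j)$ be a filtration, and consider
\begin{equation}\label{SGD}
x_{j+1}=x_j-\gamma_j\nabla U_{k_j}(x_j)+Z_{j+1},\qquad j\geq0.
\end{equation}
Here $x_0$ is deterministic, the step $\gamma_j\geq0$ and the index $k_j$ are $\mathcal F_j$-measurable, and $(Z_j)$ is adapted with ${\bf E}(Z_{j+1}\mid\mathcal F_j)=0$. For convex potentials the next result follows from the argument of Robbins and Siegmund~\cite{RS}.

\begin{Th}\label{ThS}
Suppose that \eqref{H} holds and the gradients $\nabla U_k$ are Lipschitz on the ball $|x|\leq r_\ast$. There are $\gamma_\ast,C>0$ with the following property. Let $\gamma_j\leq\gamma_\ast$ for all $j$, let $S=\sum_j{\bf E}|Z_j|^2<\infty$, and let $|x_0|<\varepsilon\leq r_0$. Then
$$
{\bf P}\big(|x_j|\geq\varepsilon\text{ for some }j\big)\leq\frac{2|x_0|^2+CS}{\varepsilon^2}.
$$
Almost surely on the complementary event, $x_j$ converges, and its limit is a zero of every $U_k$ for which $\sum_{j:\,k_j=k}\gamma_j=\infty$.
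\end{Th}

\begin{proof}
Each $U_k$ is nonnegative and has a Lipschitz gradient on a neighbourhood of the ball $\mathcal B$. Evaluating it at $x-t\nabla U_k(x)$ for a small fixed $t>0$ shows that $|\nabla U_k|^2\leq CU_k$ on $\mathcal B$. Let $\tau$ be the first $j$ with $|x_j|\geq\varepsilon$. For $j<\tau$ and $\phi\in C^{1,1}(\R^n)$, Taylor's formula gives
\begin{gather*}
\phi(x_{j+1})-\phi(x_j)=-\gamma_j\nabla\phi(x_j)\cdot\nabla U_{k_j}(x_j)+\nabla\phi(x_j)\cdot Z_{j+1}+\rho_j,\\
|\rho_j|\leq C_\phi\big(\gamma_j^2U_{k_j}(x_j)+|Z_{j+1}|^2\big).
\end{gather*}
Take $\phi=V$ and $\gamma_\ast=1/(2C_V)$. Sum over $j<\tau\wedge J$, take expectations, and let $J\to\infty$. Since $V(x)\geq\varepsilon^2$ for all $|x|\geq\varepsilon$, we obtain
$$
\varepsilon^2\,{\bf P}(\tau<\infty)+\frac12\,{\bf E}\sum_{j<\tau}\gamma_jU_{k_j}(x_j)\leq2|x_0|^2+C_VS.
$$
Now let $\phi$ be admissible. Almost surely on $\{\tau=\infty\}$, the first and third terms of the Taylor expansion are absolutely summable. The second terms, summed up to $\tau$, form a martingale bounded in $L^2$. Hence $\phi(x_j)$ converges, and we conclude as in the proof of Theorem~\ref{ThD}.
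\end{proof}

\begin{Rem}
If the steps are deterministic and ${\bf E}|Z_{j+1}|^2=O(\gamma_j^2)$, then $S<\infty$ follows from the Robbins--Monro condition $\sum_j\gamma_j^2<\infty$. If $Z_j\equiv0$, constant steps are allowed. For instance, let $g_1=\dots=g_K=0$ be any system of real analytic equations, and put $U_k=g_k^2/2$. Then \eqref{SGD} is the nonlinear Landweber--Kaczmarz iteration. Started close enough to a solution, with a small constant step, it converges to a solution for every order of the equations in which each is used infinitely often. No condition on the rank of the Jacobian is needed.
\end{Rem}

\section{Examples}\label{SecEx}

1. The conditions on $T$ and $\zeta$ in Theorems~\ref{ThT} and~\ref{ThD} cannot be relaxed. Take the gradient system in $\R^2$ with $U=x_1^2$, and let $G=g(t)I$. The second component of the solution is a Brownian motion with the clock $\Sigma(t)/2$. For $g\equiv1$, stability on $[0,T(\mu))$ therefore fails unless $\mu^2T(\mu)\to0$. If $\int_0^\infty\zeta\,dt=\infty$, the solution leaves every ball almost surely.

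\smallskip
2. The regularity in Theorem~\ref{ThL} cannot be raised to $C^2$, even for one polynomial in the plane. Let
$$
U=g^2,\qquad g=x_1x_2(x_1-x_2)(x_2-x_1^2).
$$
Suppose that near the origin $V\in C^2$, $V(0)=0$, $V\geq|x|^2$ and $\nabla V\cdot\nabla U\geq0$. The function $g$ changes sign across each of its four zero curves, so $\nabla V$ is tangent to them. The matrix $\nabla^2V(0)$ then preserves three distinct lines. Hence it equals $bI$, with $b\geq2$. Tangency to the line $x_2=0$ and to the parabola means that
$$
\partial_2V(t,0)=0,\qquad \partial_2V(t,t^2)=2t\,\partial_1V(t,t^2).
$$
By the first identity, the left-hand side of the second is $bt^2+o(t^2)$. Its right-hand side is $2bt^2+o(t^2)$, a contradiction.

\smallskip
3. Theorem~\ref{ThL} is false for $C^\infty$ potentials. Let $\beta(t)=\exp(-1/t^2)$ and
$$
U=x_2^2\,\big(x_2-\beta(x_1)\big)^2.
$$
Suppose that $V\in C^{1,1}$, $V(0)=0$ and $\nabla V\cdot\nabla U\geq0$ near the origin. As in the previous example, for small $t>0$
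$$
\partial_2V(t,0)=0,\qquad \partial_2V(t,\beta(t))=\beta'(t)\,\partial_1V(t,\beta(t)).
$$
It follows that $|\partial_1V(t,\beta(t))|\leq C\beta(t)/\beta'(t)=Ct^3/2$. Therefore $\partial_1V(t,0)=O(t^3)$ and $V(t,0)=O(t^4)$. This is incompatible with $V\geq|x|^2$.

\smallskip
4. The gradient structure cannot be replaced by an angle condition. Consider
$$
dy_1=-y_1\,dt+\mu\,dw,\qquad dy_2=|y_1|\,dt.
$$
For $\mu=0$ the origin is stable, since $|y_1|+|y_2|$ does not increase. The drift is comparable in length to $-\nabla U$ for $U=y_1^2$ and makes the angle $\pi/4$ with it. If $y(0)=0$, then $y_1/\mu$ is an Ornstein--Uhlenbeck process that does not depend on $\mu$. By the ergodic theorem, $y_2(t)/(\mu t)\to1/\sqrt\pi$ almost surely as $t\to\infty$. Hence ${\bf P}(\tau_\varepsilon<2\varepsilon/\mu)\to1$ as $\mu\to0$. This stable equilibrium is lost on the time scale $\mu^{-1}$, so it has no Lyapunov function satisfying \eqref{LF}.

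\end{document}
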